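\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\calS}{\mathcal S}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calH}{\mathcal H}
\newcommand{\calX}{\mathcal X}
\newcommand{\calW}{\mathcal W}
\newcommand{\calG}{\mathcal G}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Clustering Dependent Layers in the Diverse Multiplex Network Model:
A Sharp Threshold at Three Quarters of the Kesten--Stigum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

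\begin{document}
\maketitle

\begin{abstract}
The paper studies between-layer clustering in the DIverse MultiPLEx (DIMPLE) network model when the layers are dependent, that is, when the edges joining the same two nodes in different layers have an unknown joint distribution. Let $\theta$ be the signal-to-noise ratio of a layer, scaled so that the Kesten--Stigum bound for community detection is $\theta=1$. We show that the minimax threshold for perfect clustering of the layers is $\theta=3/4$. Above it, one algorithm recovers all groups of layers exactly. It allows any bounded number of communities, layer-specific block matrices, bounded degrees, polynomially many layers and an unknown number of groups. Below it, there are two-block networks on which no method is consistent, however many layers are observed. In particular, layers can be clustered perfectly in a range where their communities cannot be estimated at all. For two layers with edge correlation $r$, the threshold is $\min\{(1+r)/2,\,1-r^2\}$. For any fixed number of layers, we express through the inverse correlation matrix which groups can be detected.
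\end{abstract}

\section{Introduction}\label{sec:intro}

A multiplex network records several relations among the same nodes, one relation per layer. Different layers need not divide the nodes into the same communities. The DIverse MultiPLEx (DIMPLE) model of Pensky and Wang \cite{PW} describes this situation. Each layer follows a Stochastic Block Model (SBM) with its own matrix of block probabilities, and the layers form groups that share a community structure. The first task is to find these groups. It is called between-layer clustering.

Noroozi and Pensky \cite{NP} approach this task by denoising each layer, regressing it on the other layers, and thresholding inner products between layers. Their guarantee of perfect clustering requires average degrees of order at least $\log n$, where $n$ is the number of nodes. Much sparser layers can be handled by pooling them \cite{JLLX,LLX,Pensky}, and the limits of pooling have been studied in \cite{CNS,GHL,LZZ,MaNandy}.

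These results on pooling assume that, given the communities, the layers are independent. Two sparse independent layers share a vanishing fraction of their edges. Real layers are often highly redundant \cite{DeD}: countries that trade one food product tend to trade others. Under dependence, an additional layer may bring no new information. Moreover, two layers may resemble each other because they share noise rather than communities.

Our starting point is that the between-layer analysis of \cite{NP} controls the layers one at a time, and so does not use their independence. This raises the following question. {\it How strong must the layers be for perfect clustering to be possible when the dependence between them is unknown?} The natural guess is the Kesten--Stigum (KS) bound, at which a single two-block layer begins to reveal its communities \cite{Massoulie,MNS}, since a group may consist of copies of one layer. We show that the answer is exactly three quarters of this bound.

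The reason is that dependence cannot be harmful in two ways at once. If two layers are weakly correlated, adding them strengthens a shared community structure. If they are strongly correlated, regressing one on the other removes noise and exposes a structure that is not shared. If neither operation reveals anything, the correlation itself determines the answer. This fails only when the signal-to-noise ratio is at most $3/4$, and the worst correlation is $1/2$.

Theorem~\ref{th:upper} turns this argument into a guarantee for DIMPLE networks with any bounded number of communities and unknown, unrelated block matrices. Theorem~\ref{th:lower} gives the matching information-theoretic lower bound, for every value of the correlation. Theorem~\ref{th:many} determines how much can be gained by pooling under a given correlation matrix. To our knowledge, these are the first sharp thresholds for clustering dependent layers.

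Section~\ref{sec:model} defines the model and reviews earlier work. Section~\ref{sec:method} describes the algorithms, Section~\ref{sec:theory} states the assumptions and the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{sec:proofs} contains the proofs.

\section{The DIMPLE model with dependent layers}\label{sec:model}

\subsection{Description of the model}

We observe $L$ symmetric adjacency matrices $A^{(l)}\in\{0,1\}^{n\times n}$ with zero diagonals. An unknown function $c:[L]\to[M]$ splits the layers into groups $\calS_m=c^{-1}(m)$.

The nodes have unobserved i.i.d.\ types $\xi_1,\dots,\xi_n$ with finite support $\calX$, whose size is unrestricted. In group $m$, a node of type $\xi$ belongs to community $z^{(m)}(\xi)$, where $z^{(m)}$ maps $\calX$ onto $[K_m]$. As in \cite{NP}, the memberships $z^{(1)}(\xi_1),\dots,z^{(M)}(\xi_1)$ are independent. One may simply think of the type as the list of these memberships.

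A pair of nodes is called a dyad. Given the types, the vectors
$$
A_{ij}=\big(A^{(1)}_{ij},\dots,A^{(L)}_{ij}\big)\in\{0,1\}^L,\qquad i<j,
$$
are independent, and the law of $A_{ij}$ is a symmetric function of $(\xi_i,\xi_j)$. Its marginals are those of the DIMPLE model:
\begin{equation}\label{eq:model}
\PP\big(A^{(l)}_{ij}=1\mid \xi_i,\xi_j\big)=B^{(l)}\big(z^{(m)}(\xi_i),z^{(m)}(\xi_j)\big),\qquad m=c(l).
\end{equation}
The coordinates of $A_{ij}$ may be dependent, both within and across groups. All parameters may change with $n$.

For layers $a,b\in[L]$, define
$$
Q_{ab}(\xi_1,\xi_2)=n\,\PP\big(A^{(a)}_{12}=A^{(b)}_{12}=1\mid\xi_1,\xi_2\big),\qquad D_{ab}=\EE\, Q_{ab}(\xi_1,\xi_2).
$$
Write $Q_l=Q_{ll}$. Then $d_l=D_{ll}$ is, up to a factor $1-1/n$, the average degree of layer $l$. We call $D$ the overlap matrix, $r_{ab}=D_{ab}/\sqrt{d_ad_b}\in[0,1]$ the {\it edge correlation}, and $\Sigma=(r_{ab})$ the correlation matrix. Both matrices are positive semidefinite. For layers of equal density, $r_{ab}$ is the fraction of edges that they share.

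We regard a kernel $Q$ as the operator $(Qf)(\xi)=\EE\,Q(\xi,\xi_1)f(\xi_1)$ on functions on $\calX$, with inner product $\langle f,g\rangle=\EE f(\xi_1)g(\xi_1)$. Let $\one$ be the constant function and let $\Pi f=f-\langle f,\one\rangle\one$. Let $\calH_m$ be the space of mean-zero functions of $z^{(m)}$. It has dimension $K_m-1$, and these spaces are mutually orthogonal. The self-adjoint operator
$$
T_l=\Pi\, Q_l\,\Pi
$$
is the population version of the centered probability matrix used in \cite{NP}. Its range lies in $\calH_{c(l)}$, so
\begin{equation}\label{eq:orth}
T_aT_b=0\quad\mbox{if}\quad c(a)\ne c(b).
\end{equation}
The {\it signal-to-noise ratio} of layer $l$ is
\begin{equation}\label{eq:snr}
\theta_l=d_l^{-1}\min\big\{\|T_lf\|^2:\ f\in\calH_{c(l)},\ \|f\|=1\big\}.
\end{equation}

The basic example is the {\it two-block network}. Its memberships are independent uniform signs $\sigma_i^{(m)}$, and the probability in \eqref{eq:model} equals
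\begin{equation}\label{eq:two}
n^{-1}d_l\,\big(1+\lambda_l\,\sigma^{(m)}_i\sigma^{(m)}_j\big),\qquad |\lambda_l|\le1.
\end{equation}
Here $\theta_l=d_l\lambda_l^2$, and the KS bound is $\theta_l=1$.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the norm induced by the inner product, or the operator norm; $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the $\ell_1$ norm of a vector. The Kronecker product is $\otimes$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. For a word $\omega=(\omega_1,\dots,\omega_k)$ whose letters are layers, $T_\omega=T_{\omega_1}\cdots T_{\omega_k}$ and $Q_\omega=Q_{\omega_1}\cdots Q_{\omega_k}$. The equality $\hat c=c$ means that the two partitions of $[L]$ coincide. A sequence of laws $\PP_n$ is contiguous to $\QQ_n$ if $\QQ_n(E_n)\to0$ implies $\PP_n(E_n)\to0$.

\subsection{Review of the existing results}

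For independent layers, the strongest guarantee of perfect clustering in the DIMPLE setting that we know of is due to Pensky \cite{Pensky}. It requires $d\sqrt L$ and $d\min(n,L)$ to exceed a power of $\log n$, where $d$ is the average degree. Lyu, Li and Xia \cite{LLX} find the optimal error exponent when the layers of a group are identically distributed. Sharp community detection thresholds for a fixed number of conditionally independent layers appear in \cite{CNS,GHL,MaNandy}. When the communities are common to all layers, the signal-to-noise ratios add up. Gao, Witten and Bien \cite{GWB} test for association between the communities of two conditionally independent networks.

Models with dependent layers are studied in \cite{Barb,PHP,SO}, and consistent estimation of one common community structure under dependence is studied in \cite{BC,SZWW}. These papers do not give thresholds for between-layer clustering.

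Several of our tools are borrowed. A multiplex network is a labelled SBM, and the threshold for the two-community labelled SBM was proposed in \cite{HLM} and analyzed in \cite{LMX}. Cycle counts and the second moment method come from \cite{MNS}, self-avoiding path matrices from \cite{Massoulie}, and their combination with held-out data from \cite{HS}. Walks with matrix-valued weights were used for known models in \cite{LMR}. The new elements are the trade-off between pooling and noise cancellation, a statistic that exploits both without knowing the model, and the least favorable dependence.

\section{Between-Layer Clustering Procedure}\label{sec:method}

\subsection{Finding the matrix of weights}

To motivate the procedure, take two layers \eqref{eq:two} with the same $d$ and $\lambda$, with $\theta=d\lambda^2$ and edge correlation $r$. If they are in the same group, $A^{(1)}+A^{(2)}$ has signal-to-noise ratio $2\theta/(1+r)$. If they are not, the communities of the first layer appear in the residual $A^{(1)}-rA^{(2)}$ with ratio $\theta/(1-r^2)$. At least one of these two numbers exceeds $1$ exactly when $\theta$ exceeds
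\begin{equation}\label{eq:curve}
\theta_*(r)=\min\Big\{\frac{1+r}{2},\ 1-r^2\Big\},\qquad\mbox{and}\qquad \max_{0\le r\le1}\theta_*(r)=\theta_*(1/2)=\frac34 .
\end{equation}

With three or more communities, adding the layers is not enough. The operators $T_a$ and $T_b$ of one group need not commute, and it can happen that $\Tr(T_aT_b)=0$. We therefore count cycles that may change layers at every step, and give each sequence of layers its own coefficient.

Set
\begin{equation}\label{eq:tuning}
k=2\lceil(\log\log n)^2\rceil,\qquad h=\exp\{(\log\log n)^{3/2}\}.
\end{equation}
The number $h$ exceeds every fixed power of $\log n$ for large $n$, while $h^{1/k}\to1$. Let $\calJ$ be a set of layers and let $K$ be an upper bound on the numbers of communities. Denote by $\calW$ the set of all nonzero vectors $w\in\RR^{\calJ^k}$ of the form
\begin{equation}\label{eq:grid}
w_\omega=\Tr(F_0F_{\omega_1}\cdots F_{\omega_k}),\qquad\omega\in\calJ^k,
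\end{equation}
where $F_0$ and $F_a$, $a\in\calJ$, are $K\times K$ matrices whose entries are integer multiples of $e^{-k^2}$ in $[-h,h]$. This set is deterministic. It has $n^{o(1)}$ elements when $K$ and $|\calJ|$ are bounded.

\begin{algo}[Finding the matrix of weights]\label{alg:weights}\ \\
{\bf Input:} Layers $A^{(a)}$, $a\in\calJ$; the bound $K$.\\
{\bf Output:} Weights $\wh W_{ab}$, $a,b\in\calJ$.\\
{\bf Steps:}\\
{\bf 1:} Compute $\wh D_{ab}=n^{-1}\sum_{i\ne j}A^{(a)}_{ij}A^{(b)}_{ij}$ for $a,b\in\calJ$. Let $\wt D$ be $\wh D$ with its diagonal multiplied by $1+1/k$, and put $\|w\|_*^2=w^T\wt D^{\otimes k}w$. (If some layer is empty, return zero weights.)\\
{\bf 2:} Set aside $N=\lfloor n/k\rfloor$ fixed disjoint pairs of nodes $(x_j,x'_j)$, and let $V$ be the set of remaining nodes. Form the vectors $y_j^{(a)}=\big(A^{(a)}_{x_ju}-A^{(a)}_{x'_ju}\big)_{u\in V}$.\\
{\bf 3:} For $\omega\in\calJ^k$ and $u,v\in V$, let $G_\omega(u,v)=\sum\prod_{i=1}^kA^{(\omega_i)}_{u_{i-1}u_i}$, where the sum is over sequences $u=u_0,u_1,\dots,u_k=v$ of distinct nodes of $V$. Put $G(w)=\sum_\omega w_\omega G_\omega$.\\
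{\bf 4:} For $w\in\calW$ and $a,b\in\calJ$, compute $Z_j=(n/2)\,(y_j^{(a)})^TG(w)\,y_j^{(b)}$, $j\in[N]$. Split these numbers into $\lceil\log^2n\rceil$ blocks of nearly equal size, and let $\wh S_{ab}(w)$ be a median of the block averages.\\
{\bf 5:} Return $\wh W_{ab}=\max_{w\in\calW}|\wh S_{ab}(w)|/\|w\|_*$.
\end{algo}

\subsection{Between-layer clustering}

The normalization $\|w\|_*$ is accurate when the expected degrees and overlaps $Q_{ab}\one$ are nearly the same for all nodes. When they are not, they carry information about the communities and a simpler test applies. For $\calJ=\{l,l'\}$, define
\begin{equation}\label{eq:beta}
\beta=\sum_{a,b\in\calJ}\|\Pi Q_{ab}\one\|^2,\qquad \beta'=\sum_{a,b\in\calJ}\|T_{l'}T_lQ_{ab}\one\|^2 .
\end{equation}
We use the same definition of $\beta$ for larger sets $\calJ$. After expanding every $\Pi$, both quantities become fixed polynomials in the path moments $\langle\one,Q_{a_1b_1}\cdots Q_{a_pb_p}\one\rangle$ with $p\le6$. Let $\wh\beta$ and $\wh\beta'$ be obtained by replacing each moment with
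\begin{equation}\label{eq:moment}
\frac1n\sum_{u_0,\dots,u_p\ {\rm distinct}}\ \prod_{i=1}^pA^{(a_i)}_{u_{i-1}u_i}A^{(b_i)}_{u_{i-1}u_i}.
\end{equation}

\begin{algo}[The between-layer clustering]\label{alg:cluster}\ \\
{\bf Input:} Layers $A^{(1)},\dots,A^{(L)}$; the bound $K$.\\
{\bf Output:} A partition $\hat c$ of the layers.\\
{\bf Steps:} For each pair $l<l'$, run Algorithm~\ref{alg:weights} with $\calJ=\{l,l'\}$ and apply the first of Steps 1--4 whose condition holds.\\
{\bf 1:} If $\wh\beta>n^{-1/8}$, link $l$ and $l'$ if and only if $\wh\beta'>n^{-1/5}$.\\
{\bf 2:} If $\wh W_{ll'}>h$, link them.\\
{\bf 3:} If $\wh W_{ll}>h^2$, do not link them.\\
{\bf 4:} Otherwise, link them if and only if $\hat r=\wh D_{ll'}/(\wh D_{ll}\wh D_{l'l'})^{1/2}>1/2$.\\
{\bf 5:} When all pairs have been examined, return the connected components of the graph of links.
\end{algo}

Step 2 detects shared communities and Step 3 detects communities that are not shared. Step 4 thresholds a normalized inner product of two layers, as the merging step of \cite{NP} does. Here, however, the inner product is taken between raw layers, and it is used only after the search for communities has failed.

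\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}

Let $K$, $C_0$ and $\eps$ be positive constants.

\medskip\noindent
{\bf A1.} For all $m$, $2\le K_m\le K$. For all $l$, the entries of $nB^{(l)}$ are at most $\log^{C_0}n$, and $d_l\ge\log^{-C_0}n$.

\medskip\noindent
{\bf A2.} For all $l$, $\theta_l\ge\eps$.

\medskip\noindent
{\bf A3.} If $c(a)=c(b)=m$, then $(Q_{ab}\one)(\xi)$ depends on $\xi$ only through $z^{(m)}(\xi)$.

\medskip
Assumption {\bf A1} covers bounded and logarithmic degrees. A denser network can be thinned by retaining each dyad with probability $p$, which multiplies $d_l$ and $\theta_l$ by $p$ and does not change $\Sigma$. Assumption {\bf A2} requires each centered probability matrix to have its full rank $K_m-1$. Nothing is assumed about the sizes of the groups, about assortativity, or about representing one block matrix through the others.

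Assumption {\bf A3} is the only restriction on the joint law of the coordinates of $A_{ij}$. It says that nodes of one community have the same expected number of edges common to two layers of their group. It holds whenever the joint law of two layers on a dyad is determined by the communities of its endpoints in those layers. In particular, it holds for {\it every copula model}, in which $A^{(l)}_{ij}=1$ if $U^{(l)}_{ij}$ is below the probability \eqref{eq:model}, and the vectors $U_{ij}\in[0,1]^L$ are i.i.d.\ with uniform marginals and an arbitrary joint law.

We call a network {\it regular} if all functions $Q_{ab}\one$ are constant. Regular networks satisfy {\bf A3}.

\subsection{Between-layer clustering precision guarantees}

\begin{theorem}\label{th:upper}
Let Assumptions {\bf A1}--{\bf A3} hold and let
\begin{equation}\label{eq:cond}
\min(\theta_l,\theta_{l'})\ge\theta_*(r_{ll'})+\eps\qquad\mbox{for all } l\ne l'.
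\end{equation}
In particular, \eqref{eq:cond} holds for all values of the correlations if
$$
\min_l\theta_l\ge 3/4+\eps .
$$
Then, for $n\ge n_0(K,C_0,\eps)$, with probability at least $1-L^2\exp(-\log^2n/10)$, Algorithm~\ref{alg:cluster} returns $\hat c=c$ and uses $L^2n^{1+o(1)}$ operations on the adjacency lists.
\end{theorem}

Thus the clustering is strongly consistent when $L$ is at most a power of $n$. The algorithm is not given $M$, the numbers $K_m$, the block matrices, $\eps$, or any information about the dependence.

Theorem~\ref{th:upper} cannot be obtained by estimating the communities. Consider a two-block network with fixed $d$ and $\lambda$ and $3/4<d\lambda^2\le1$, in which the groups are independent and each consists of copies of one layer. By \cite{MNS}, no estimator of its communities is asymptotically better than a random guess, even if $c$ is known. Algorithm~\ref{alg:cluster} recovers $c$ in this network, and also under every other dependence allowed by {\bf A3}.

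\subsection{Lower bounds}

The next theorem shows that neither the curve $\theta_*(r)$ nor the constant $3/4$ can be lowered.

\begin{theorem}\label{th:lower}
Consider two-block networks in which all layers have the same fixed parameters $d>0$ and $\lambda\ne0$.

\smallskip\noindent
(a) Let $0\le r<1$, $|\lambda|<\min\{1-r,(1+r)/2\}$ and $d\lambda^2<\theta_*(r)$. There are two regular networks with two layers and edge correlation $r$, one with $c(1)=c(2)$ and one with $c(1)\ne c(2)$, whose total variation distance is bounded away from $1$ as $n\to\infty$.

\smallskip\noindent
(b) Let $d\ge3$ and $d\lambda^2<3/4$. There is $\delta>0$ such that the following holds for all large $n$, all $M\ge3$ and all $L\ge2M$. For every estimator $\hat c$, which may depend on $M$, $d$ and $\lambda$, there is a regular network with $M$ groups, of sizes between $L/(3M)$ and $4L/M$, for which
$$
\PP(\hat c=c)\le(1-\delta)^{\lfloor M/3\rfloor}.
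$$
\end{theorem}

The restriction on $|\lambda|$ in part (a) follows from $d\lambda^2<\theta_*(r)$ once $d$ is large enough. Together, Theorems~\ref{th:upper} and~\ref{th:lower} give a zero--one law for two-block networks with fixed $d\ge3$. If $M\to\infty$ and $2M\le L\le n^{O(1)}$, the best worst-case probability of perfect clustering under {\bf A3} tends to $1$ for $d\lambda^2>3/4$ and to $0$ for $d\lambda^2<3/4$.

\subsection{Pooling under a given correlation matrix}

By Theorem~\ref{th:lower}(b), additional layers do not help in the worst case. For a particular nonsingular correlation matrix they may help a great deal. Define the strength of a group $\calS$ by
\begin{equation}\label{eq:Theta}
\Theta(\calS)=\Big\|\sum_{a,b\in\calS}(D^{-1})_{ab}\,T_a\otimes T_b\Big\| .
\end{equation}
Here $D^{-1}$ is the inverse of the whole $L\times L$ matrix, so layers outside $\calS$ contribute by cancelling noise. In a two-block network,
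$$
\Theta(\calS)=\sum_{a,b\in\calS}(\Sigma^{-1})_{ab}\,\mu_a\mu_b,\qquad \mu_l=\lambda_l\sqrt{d_l}.
$$
Note also that every overlap matrix has the form
\begin{equation}\label{eq:Dnu}
D=d\sum_{v\in\{0,1\}^L\setminus\{0\}}\nu(v)\,vv^T,\qquad d>0,\quad \nu(v)\ge0,
\end{equation}
since one can take $d\,\nu(v)=n\,\PP(A_{12}=v)$.

\begin{theorem}\label{th:many}
Let $L$ be fixed.

\smallskip\noindent
(a) Let the network be regular, let {\bf A1} and {\bf A2} hold, and let $\Sigma\succeq\eps I$. Run Algorithm~\ref{alg:weights} with $\calJ=[L]$. With probability tending to one, $\wh W_{ab}>h$ whenever $a$ and $b$ belong to one group $\calS$ with $\Theta(\calS)\ge1+\eps$. On the same event, $\wh W_{ab}\le h$ whenever $a$ and $b$ belong to different groups, or to one group with $\Theta(\calS)\le1-\eps$.

\smallskip\noindent
(b) Fix nonzero numbers $\mu_1,\dots,\mu_L$ and weights $\nu$ for which \eqref{eq:Dnu} is nonsingular. There is $d_0$ such that the following holds for $d_0\le d\le\log^{C_0}n$. To every partition $c$ there corresponds, for large $n$, a regular two-block network $\PP_c$ with overlap matrix \eqref{eq:Dnu} and $\lambda_l=\mu_l/\sqrt{d_l}$. If $\Theta(\calS)<1$ for every set $\calS$ that is a group of exactly one of $c$ and $c'$, then $\PP_c$ and $\PP_{c'}$ are mutually contiguous.
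\end{theorem}

Hence, for two-block networks of large degree and away from $\Theta=1$, two partitions can be told apart in all regular networks with given $D$ and $\mu$ if and only if they differ in a group of strength greater than $1$.

For example, take a group of $g$ layers with $\mu_l=\sqrt\theta$. If $\Sigma=I$, its strength is $g\theta$, which is the known additive rule. If the correlation is $r$ inside the group and $0$ between the group and the other layers, its strength is $g\theta/(1+(g-1)r)$, which stays below $\theta/r$. If all $L$ layers have pairwise correlation $r$, its strength is
$$
\frac{g\theta}{1-r}\Big(1-\frac{gr}{1+(L-1)r}\Big)\ \ge\ \frac{g\theta}{1-r}\Big(1-\frac gL\Big).
$$
So correlation confined to a group caps the benefit of pooling, whereas correlation common to all groups does not.

\section{Discussion}\label{sec:disc}

In the DIMPLE model with unknown dependence between the layers, perfect between-layer clustering has a sharp minimax threshold. It occurs at bounded degrees, does not decrease with the number of layers, and lies strictly below the threshold for community detection. The least favorable dependence has a simple form: two layers share half of their edges, and the law of a dyad is an affine function of its marginal probabilities.

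The results have limits. The upper bound holds for any bounded number of communities, but the lower bounds use two. For a class with a prescribed large number of communities, exhaustive search may do better, as it does for a single layer \cite{BMNN}. We do not settle the critical point $\theta=3/4$ or the exact threshold for $d<3$. We also do not treat dependence between different dyads, overlaps that violate {\bf A3}, or correlated partitions in different groups. Finally, the choices \eqref{eq:tuning} and \eqref{eq:grid} are designed for the asymptotic analysis, and we make no claim about performance at moderate $n$.

\appendix
\section{Proofs}\label{sec:proofs}

In Sections \ref{sec:pr_prop} and \ref{sec:pr_upper}, the size of $\calJ$ is bounded by a constant. The symbol $\ell_n$ denotes $(\log n)^C$, where $C$ may change from one occurrence to the next. All constants and $o(1)$ terms depend only on $K$, $C_0$, $\eps$ and $|\calJ|$. By {\bf A1}, all kernels $Q_{ab}$, and hence all operator norms $\|Q_{ab}\|$ and $\|T_a\|$, are at most $\ell_n$. By \eqref{eq:tuning},
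$$
k\le\ell_n,\qquad \ell_n^k=e^{O(k^{3/2})}=n^{o(1)},\qquad e^{k^2}=n^{o(1)} .
$$
We call an event {\it likely} if its probability is at least $1-n^{o(1)}\exp(-\log^2n/8)$. An intersection of $n^{o(1)}$ likely events is likely.

\subsection{Behavior of the matrix of weights}\label{sec:pr_prop}

We use the following concentration bound, proved in Section~\ref{sec:suppl}.

\begin{lemma}\label{lem:conc}
Let {\bf A1} hold. Let $H$ be a connected multigraph on $[p]$, $p\le2k$, in which each edge $e=\{s,t\}$ has a label $a(e)\in\calJ$. Let $\mathcal U\subseteq[n]^p$ be deterministic and let $|f|\le\ell_n$. Put
$$
Y=\frac1n\sum_{u\in\mathcal U}f(\xi_{u_1},\dots,\xi_{u_p})\prod_{e=\{s,t\}\in H}A^{(a(e))}_{u_su_t}.
$$
Then the event $|Y-\EE Y|\le n^{-1/3}$ is likely.
\end{lemma}

The expectation of \eqref{eq:moment} is the corresponding path moment times $1+O(1/n)$. Hence, by Lemma~\ref{lem:conc}, it is likely that
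\begin{equation}\label{eq:est}
\max_{a,b\in\calJ}|\wh D_{ab}-D_{ab}|\le n^{-1/4}\quad\mbox{and, if } |\calJ|=2,\quad |\wh\beta-\beta|+|\wh\beta'-\beta'|\le n^{-1/4}.
\end{equation}
In this subsection and the next, $D$ and $\Sigma$ are restricted to $\calJ\times\calJ$. Let $\wt\Sigma_{ab}=\wt D_{ab}/\sqrt{d_ad_b}$. Since $d_a/k\ge\ell_n^{-1}$, \eqref{eq:est} gives
\begin{equation}\label{eq:Dtilde}
D+\ell_n^{-1}I\preceq\wt D\preceq\ell_nI,\qquad \wt\Sigma=\Sigma+o(1).
\end{equation}
Kronecker products preserve the order of positive semidefinite matrices. Therefore, for all $w$,
\begin{equation}\label{eq:norms}
w^TD^{\otimes k}w\le\|w\|_*^2,\qquad \ell_n^{-k}\|w\|_1\le\|w\|_*\le\ell_n^k\|w\|_1 .
\end{equation}
Define a self-adjoint operator on $\calH_m\otimes\calH_m$ and its norm by
$$
\Lambda_m=\sum_{a,b\in\calJ\cap\calS_m}(\wt D^{-1})_{ab}\,T_a\otimes T_b,\qquad \wt\Theta_m=\|\Lambda_m\|.
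$$
By \eqref{eq:Dtilde}, $\wt\Theta_m\le\ell_n$.

\begin{proposition}\label{prop:weights}
Let {\bf A1} and {\bf A2} hold and let $\beta\le2n^{-1/8}$. Then it is likely that, for all $a,b\in\calJ$, including $a=b$,
\begin{align}
\wh W_{ab}&\le\ell_n &&\mbox{if } c(a)\ne c(b),\label{eq:Wdiff}\\
\ell_n^{-1}\,\wt\Theta_m^{k/2}-\ell_n\le\wh W_{ab}&\le\ell_n\,\wt\Theta_m^{k/2}+\ell_n &&\mbox{if } c(a)=c(b)=m.\label{eq:Wsame}
\end{align}
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:weights}.}
Fix $a,b\in\calJ$ and define
$$
s_\omega=\Tr(T_aT_\omega T_b),\qquad R^2=s^T(\wt D^{-1})^{\otimes k}s,\qquad \gamma_n=\prod_{i=0}^k\frac{|V|-i}{n}.
$$
Note that $\gamma_n\to e^{-2}$ and $\gamma_n\le1$. We first show that $|\wh W_{ab}-\gamma_nR|\le\ell_n$, and then evaluate $R$.

\medskip\noindent{\it Step 1: the held-out nodes.}
Fix $w\in\calW$ and write $G=G(w)$. This matrix has zero diagonal. Let $\mathcal F$ be generated by the types and the dyads inside $V$. Given $\mathcal F$, the variables $Z_1,\dots,Z_N$ are i.i.d.

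For $u\ne v$, the coordinates $y^{(a)}_{1,u}$ and $y^{(b)}_{1,v}$ involve different dyads. They are therefore independent given the types, whatever the dependence between the layers. Averaging over the types of $x_1$ and $x_1'$ gives
$$
\EE\big(y^{(a)}_{1,u}\,y^{(b)}_{1,v}\mid\mathcal F\big)=2n^{-2}\kappa(\xi_u,\xi_v),
$$
where $\kappa(\xi_u,\xi_v)$ is the covariance of $Q_a(\xi,\xi_u)$ and $Q_b(\xi,\xi_v)$ over an independent type $\xi$. Thus $\kappa$ is the kernel of $Q_a\Pi Q_b$, $|\kappa|\le\ell_n$, and
\begin{equation}\label{eq:condmean}
\EE(Z_1\mid\mathcal F)=\sum_\omega w_\omega Y_\omega,\qquad Y_\omega=\frac1n\sum_{u,v}G_\omega(u,v)\,\kappa(\xi_u,\xi_v).
\end{equation}

Let $\eta_u$ be the indicator that $u$ is adjacent to $x_1$ or $x_1'$ in layer $a$ or $b$. Given $\mathcal F$ and all types, the $\eta_u$ are independent, with means at most $\ell_n/n$. By the Cauchy--Schwarz inequality,
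$$
Z_1^2\le n^2\Big(\sum_t\eta_t\Big)^2\sum_{u\ne v}G(u,v)^2\eta_u\eta_v .
$$
For $u\ne v$, the conditional expectation of $\eta_u\eta_v(\sum_t\eta_t)^2$ is at most $\ell_n/n^2$. Hence $\EE(Z_1^2\mid\mathcal F)\le\ell_n\|G\|_F^2$.

Each block has at least $n/\ell_n$ terms. By Chebyshev's inequality, a block average is within $\ell_n\|G\|_F/\sqrt n$ of \eqref{eq:condmean} with conditional probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks have this property, except with probability $\exp(-\log^2n/8)$. So it is likely that
\begin{equation}\label{eq:mom}
\Big|\wh S_{ab}(w)-\sum_\omega w_\omega Y_\omega\Big|\le\ell_n\,\|G(w)\|_F/\sqrt n\qquad\mbox{for all } w\in\calW.
\end{equation}

\medskip\noindent{\it Step 2: the signal.}
The dyads of a self-avoiding path are distinct, so
$$
\EE Y_\omega=\gamma_n\,\EE\Big[\kappa(\xi_1,\xi_{k+1})\prod_{i=1}^kQ_{\omega_i}(\xi_i,\xi_{i+1})\Big]=\gamma_n\Tr(\Pi Q_aQ_\omega Q_b).
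$$
For $l\in\calJ$ we have $\Pi Q_l=T_l\Pi+\Pi Q_l(I-\Pi)$. The last operator has rank at most one and norm $\|\Pi Q_l\one\|\le\sqrt\beta$. Apply this identity $k+2$ times from left to right. It shows that $\Pi Q_aQ_\omega Q_b-T_aT_\omega T_b$ is a sum of $k+2$ operators of rank at most one, each with norm at most $\ell_n^k\sqrt\beta\le n^{-1/16+o(1)}$. Together with Lemma~\ref{lem:conc}, this makes it likely that
\begin{equation}\label{eq:signal}
\max_\omega|Y_\omega-\gamma_ns_\omega|\le n^{-1/17}.
\end{equation}

\medskip\noindent{\it Step 3: the noise.}
The quantity $Y_{\omega,\omega'}=n^{-1}\sum_{u,v}G_\omega(u,v)G_{\omega'}(u,v)$ is a sum over pairs of self-avoiding paths with the same first node and the same last node. Pairs of identical paths contribute to its expectation
$$
\gamma_n\big\langle\one,Q_{\omega_1\omega'_1}\cdots Q_{\omega_k\omega'_k}\one\big\rangle=\gamma_n\prod_{i=1}^kD_{\omega_i\omega_i'}+O\big(\ell_n^k\sqrt\beta\big).
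$$
Here we applied $\|Q_{ll'}\one-D_{ll'}\one\|\le\sqrt\beta$ successively, from right to left.

If the two paths differ, their union is connected and is not a tree, so it has at least as many dyads as nodes. Each of these dyads must carry an edge in a specified layer, which has conditional probability at most $\ell_n/n$. Hence each pattern of coincidences among the nodes contributes at most $\ell_n^k/n$. There are at most $(2k)^{2k}=n^{o(1)}$ patterns.

By Lemma~\ref{lem:conc}, with $H$ a cycle of length $2k$, it is thus likely that $|Y_{\omega,\omega'}-\gamma_n(D^{\otimes k})_{\omega,\omega'}|\le n^{-1/17}$ for all $\omega,\omega'$. Then \eqref{eq:norms} gives
$$
n^{-1}\|G(w)\|_F^2\le w^TD^{\otimes k}w+n^{-1/17}\|w\|_1^2\le2\|w\|_*^2 .
$$
Combining this with \eqref{eq:mom}, \eqref{eq:signal} and \eqref{eq:norms}, we obtain
\begin{equation}\label{eq:unif}
\big|\wh S_{ab}(w)-\gamma_n\,w^Ts\big|\le\ell_n\|w\|_*\qquad\mbox{for all } w\in\calW.
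\end{equation}
The rest of the proof is deterministic on the intersection of the likely events above.

\medskip\noindent{\it Step 4: the maximum over $\calW$.}
Let $w^\circ=(\wt D^{-1})^{\otimes k}s$. Then $\|w^\circ\|_*=R$, and $w^Ts$ is the inner product of $w$ and $w^\circ$ associated with $\|\cdot\|_*$. In particular, $|w^Ts|\le R\|w\|_*$.

Let $m=c(a)$. By \eqref{eq:orth} and multilinearity, $w^\circ$ has the form \eqref{eq:grid} with
$$
F_0=T_bT_a,\qquad F_l=\sum_{l'\in\calJ\cap\calS_m}(\wt D^{-1})_{ll'}\,T_{l'},\quad l\in\calJ.
$$
Write these operators in an orthonormal basis of $\calH_m$ and pad them with zeros to size $K\times K$. Their entries are at most $\ell_n=o(h)$ in absolute value. Rounding the entries to multiples of $e^{-k^2}$ gives a vector $w\in\calW\cup\{0\}$ with $\|w-w^\circ\|_*\le\ell_n^ke^{-k^2}=o(1)$. If $w=0$, then $R=o(1)$. Otherwise,
$$
w^Ts/\|w\|_*\ge\|w\|_*-\|w-w^\circ\|_*\ge R-o(1).
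$$
In both cases \eqref{eq:unif} yields
\begin{equation}\label{eq:WR}
|\wh W_{ab}-\gamma_nR|\le\ell_n .
\end{equation}

\medskip\noindent{\it Step 5: the value of $R$.}
If $c(a)\ne c(b)$, then $s=0$ by \eqref{eq:orth} and cyclicity of the trace. This proves \eqref{eq:Wdiff}.

Let $c(a)=c(b)=m$. Only words with all letters in $\calS_m$ contribute to $R$. Using $\Tr X\,\Tr Y=\Tr(X\otimes Y)$, we get
$$
R^2=\Tr\big[(T_bT_a\otimes T_bT_a)\,\Lambda_m^k\big]\le\ell_n\wt\Theta_m^k .
$$
For the lower bound, let $e_l$ denote the coordinate vectors of $\RR^{\calJ}$. The Cauchy--Schwarz inequality gives $\wt D^{-1}\succeq e_le_l^T/\wt D_{ll}$. Therefore
$$
(\wt D^{-1})^{\otimes k}\succeq\ell_n^{-1}\ e_ae_a^T\otimes e_be_b^T\otimes(\wt D^{-1})^{\otimes(k-2)} .
$$
For a word $\omega=(a,b,\omega')$ we have $s_\omega=\Tr(XT_{\omega'})$, where $X=T_bT_a^2T_b$. By \eqref{eq:snr}, {\bf A1} and {\bf A2}, $X\succeq\theta_ad_a\theta_bd_b\,I\succeq\ell_n^{-1}I$ on $\calH_m$. Since $k$ is even, $\Lambda_m^{k-2}$ is positive semidefinite. Hence
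$$
R^2\ge\ell_n^{-1}\Tr\big[(X\otimes X)\Lambda_m^{k-2}\big]\ge\ell_n^{-1}\wt\Theta_m^{k-2}\ge\ell_n^{-1}\wt\Theta_m^{k},
$$
where the last step uses $\wt\Theta_m\le\ell_n$. With \eqref{eq:WR}, this proves \eqref{eq:Wsame}. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:pr_upper}

By the union bound, it suffices to show that a correct decision is likely for each pair of layers. Call them $1$ and $2$, and put $r=r_{12}$ and $\theta=\min(\theta_1,\theta_2)$. We work on the event \eqref{eq:est}. If $\beta\le2n^{-1/8}$, we intersect it with the event of Proposition~\ref{prop:weights}.

Suppose first that $\wh\beta>n^{-1/8}$, so that $\beta\ge n^{-1/8}/2$. If $c(1)\ne c(2)$, then $\beta'=0$ by \eqref{eq:orth}, and $\wh\beta'\le n^{-1/4}$. If $c(1)=c(2)=m$, then $\Pi Q_{ab}\one\in\calH_m$ by {\bf A3}. Hence $\beta'\ge\theta_1d_1\theta_2d_2\,\beta\ge n^{-1/8}/\ell_n$, and $\wh\beta'>n^{-1/5}$. So Step 1 of Algorithm~\ref{alg:cluster} decides correctly.

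Now let $\wh\beta\le n^{-1/8}$. Then $\beta\le2n^{-1/8}$, and Proposition~\ref{prop:weights} applies. We shall use $\hat r=r+o(1)$ and the identity
\begin{equation}\label{eq:ident}
\frac{1+r}2-(1-r^2)=(1+r)\Big(r-\frac12\Big).
\end{equation}

\medskip\noindent{\it Case 1: $c(1)=c(2)=m$.}
If $\wh W_{12}>h$, the decision is correct. Otherwise \eqref{eq:Wsame} gives $\wt\Theta_m^{k/2}\le\ell_nh$. This has two consequences. First, $\wh W_{11}\le\ell_nh<h^2$, so the algorithm reaches Step 4. Second, $\wt\Theta_m\le1+o(1)$.

Let $(f_i)$ be an orthonormal basis of $\calH_m$, and consider the unit vector $\varphi=(K_m-1)^{-1/2}\sum_if_i\otimes f_i$. Then
$$
\wt\Theta_m\ge\langle\varphi,\Lambda_m\varphi\rangle=\Tr(\wt\Sigma^{-1}\Gamma),\qquad \Gamma_{ab}=\frac{\Tr(T_aT_b)}{(K_m-1)\sqrt{d_ad_b}} .
$$
The matrix $\Gamma$ is a Gram matrix with diagonal entries at least $\theta$. Hence
$$
\wt\Theta_m\ge\frac{\Tr\Gamma}{\|\wt\Sigma\|}\ge\frac{2\theta}{1+r+o(1)} .
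$$
Thus $\theta\le(1+r)/2+o(1)$, and \eqref{eq:cond} gives $\theta_*(r)\le(1+r)/2-\eps/2$. So the minimum in \eqref{eq:curve} equals $1-r^2$, and \eqref{eq:ident} gives $r\ge1/2+\eps/4$. Step 4 links the layers.

\medskip\noindent{\it Case 2: $m=c(1)\ne c(2)$.}
By \eqref{eq:Wdiff}, $\wh W_{12}\le h$. If $\wh W_{11}>h^2$, the decision is correct. Otherwise \eqref{eq:Wsame}, with $a=b=1$, gives $\wt\Theta_m\le1+o(1)$. On the other hand, $\calJ\cap\calS_m=\{1\}$, so
$$
\wt\Theta_m=(\wt D^{-1})_{11}\|T_1\|^2\ge\frac{\theta}{\wt\Sigma_{11}-\wt\Sigma_{12}^2/\wt\Sigma_{22}} .
$$
The denominator is positive and equals $1-r^2+o(1)$. Thus $\theta\le1-r^2+o(1)$, and \eqref{eq:cond} gives $\theta_*(r)\le1-r^2-\eps/2$. So the minimum in \eqref{eq:curve} equals $(1+r)/2$, and \eqref{eq:ident} gives $r\le1/2-\eps/4$. Step 4 does not link the layers.

\medskip
Finally, it is likely that all degrees in the two layers are at most $\ell_n$; see the proof of Lemma~\ref{lem:conc}. Then there are at most $n\ell_n^k$ paths to enumerate, and each vector $y_j^{(a)}$ has at most $\ell_n$ nonzero entries. Since $|\calW|=n^{o(1)}$, one pair of layers costs $n^{1+o(1)}$ operations. \qed

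\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:pr_lower}

We construct the least favorable dependence for general $L$, since it is also used for Theorem~\ref{th:many}. Let $D$ be a nonsingular matrix \eqref{eq:Dnu}. For $\calS\subseteq[L]$, let $t_\calS\in\RR^L$ have coordinates $d_l\lambda_l$ for $l\in\calS$ and $0$ elsewhere, and put $\psi_\calS(v)=v^TD^{-1}t_\calS$. By \eqref{eq:Dnu},
\begin{equation}\label{eq:psi}
d\sum_v\nu(v)\,\psi_\calS(v)\,v=t_\calS,\qquad d\sum_v\nu(v)\,\psi_\calS(v)\,\psi_{\calS'}(v)=t_\calS^TD^{-1}t_{\calS'} .
\end{equation}
Let $\calG$ be a collection of disjoint sets of layers. Draw independent uniform vectors $\sigma^\calS\in\{-1,1\}^n$, $\calS\in\calG$. Given these vectors, draw the dyads independently with
\begin{equation}\label{eq:lf}
\PP(A_{ij}=v\mid\sigma)=\frac{d\,\nu(v)}n\Big[1+\sum_{\calS\in\calG}\sigma_i^\calS\sigma_j^\calS\,\psi_\calS(v)\Big],\qquad v\ne0,
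\end{equation}
and put the remaining mass on $v=0$. When the brackets are nonnegative and $n$ is large, this defines a law $\PP_\calG$ of the observed layers.

If $\calG$ is a partition of $[L]$, the first identity in \eqref{eq:psi} shows that the marginals are exactly \eqref{eq:two}. Averaging \eqref{eq:lf} over the signs of node $j$ turns the bracket into $1$. So the network is regular and has overlap matrix $D$.

The next lemma, proved in Section~\ref{sec:suppl}, removes one hidden partition.

\begin{lemma}\label{lem:contig}
Let $0<\gamma<1$. For each dyad $e=\{i,j\}$, let $q_e$ be a law on a finite set and let $\phi_e$ be a function on that set with
$$
\EE_{q_e}\phi_e=0,\qquad|\phi_e|\le\gamma,\qquad n\,\EE_{q_e}\phi_e^2\le\gamma^2 .
$$
Let $\QQ=\bigotimes_eq_e$, and let $\PP$ be the average of $\bigotimes_e(1+\sigma_i\sigma_j\phi_e)q_e$ over uniform $\sigma\in\{-1,1\}^n$. There is a constant $C$, depending only on $\gamma$, such that for every event $E$,
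$$
C^{-1}\,\QQ(E)^C\le\PP(E)\le C\,\QQ(E)^{1/2}.
$$
\end{lemma}

We also use the standard bound, for independent uniform signs $\tau_i$ and $0\le x<1$,
\begin{equation}\label{eq:chi}
\EE\exp\Big\{\frac{x}{2n}\Big(\sum_{i=1}^n\tau_i\Big)^2\Big\}=\EE\cosh^n\big(\zeta\sqrt{x/n}\big)\le\EE e^{x\zeta^2/2}=(1-x)^{-1/2},
\end{equation}
where $\zeta$ is standard normal.

\medskip\noindent{\bf Proof of part (a).}
Take $L=2$, $\nu(1,0)=\nu(0,1)=1-r$ and $\nu(1,1)=r$. Let $x_a$ be the product of the signs of $i$ and $j$ in layer $a$. For $v=(1,0)$, $(0,1)$ and $(1,1)$, the brackets in \eqref{eq:lf} are, respectively,
$$
1+\lambda\,\frac{x_1-rx_2}{1-r^2},\qquad 1+\lambda\,\frac{x_2-rx_1}{1-r^2},\qquad 1+\lambda\,\frac{x_1+x_2}{1+r}.
$$
They are positive by the restriction on $|\lambda|$. Let $\PP_{\rm same}$, $\PP_{\rm diff}$ and $\QQ$ correspond to $\calG=\{\{1,2\}\}$, $\calG=\{\{1\},\{2\}\}$ and $\calG=\emptyset$.

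Under $\PP_{\rm same}$ we have $x_1=x_2$. The pair $(\PP_{\rm same},\QQ)$ has the form of Lemma~\ref{lem:contig}, with $|\phi_e(v)|\le2|\lambda|/(1+r)<1$ for $v\ne0$ and $\phi_e(0)=O(1/n)$. By \eqref{eq:psi},
$$
n\,\EE\phi_e^2\to\frac{2d\lambda^2}{1+r}<1 .
$$
Hence $\QQ$ is contiguous to $\PP_{\rm same}$.

For $\PP_{\rm diff}$, let $(\sigma^1,\sigma^2)$ and $(\tilde\sigma^1,\tilde\sigma^2)$ be independent copies of the sign vectors, and put
$$
\Xi=\big(t_{\{a\}}^TD^{-1}t_{\{b\}}\big)_{a,b=1,2}=\frac{d\lambda^2}{1-r^2}\begin{pmatrix}1&-r\\-r&1\end{pmatrix}.
$$
By \eqref{eq:psi},
\begin{align*}
\EE_\QQ\Big(\frac{d\PP_{\rm diff}}{d\QQ}\Big)^2
&=\EE\prod_{i<j}\Big[1+\frac1n\sum_{a,b}\Xi_{ab}\,\sigma^a_i\sigma^a_j\tilde\sigma^b_i\tilde\sigma^b_j+O(n^{-2})\Big]\\
&\le C\,\EE\exp\Big\{\frac1{2n}\sum_{a,b}\Xi_{ab}\Big(\sum_i\sigma_i^a\tilde\sigma_i^b\Big)^2\Big\}.
\end{align*}
The term $O(n^{-2})$ comes from $v=0$. The inequality uses $1+x\le e^x$ and the nonnegativity of the factors. The off-diagonal entries of $\Xi$ are nonpositive, so those terms can be dropped. The two remaining terms are independent and $\Xi_{11}=\Xi_{22}<1$. By \eqref{eq:chi}, the second moment is bounded. Hence $\PP_{\rm diff}$ is contiguous to $\QQ$, and therefore to $\PP_{\rm same}$.

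If the total variation distance tended to $1$ along a subsequence, there would be events $E_n$ along it with $\PP_{\rm same}(E_n)\to0$ and $\PP_{\rm diff}(E_n)\to1$. This contradicts contiguity. \qed

\medskip\noindent{\bf Proof of part (b).}
The conditions imply $|\lambda|<1/2$, so part (a) applies with $r=1/2$. Thus, for some $\delta_0>0$ and all large $n$,
$$
\sum_A\min\{\PP_{\rm same}(A),\PP_{\rm diff}(A)\}\ge\delta_0 .
$$
Generate four layers from $\PP_{\rm same}\otimes\PP_{\rm diff}$ or from $\PP_{\rm diff}\otimes\PP_{\rm same}$, according to a fair coin. In both cases there are three groups, and the two partitions differ. The two laws have common mass at least $\delta_0^2$, so any guess of the coin is wrong with probability at least $\delta=\delta_0^2/2$.

Take $\lfloor M/3\rfloor$ independent copies of this experiment, and add $M-3\lfloor M/3\rfloor$ independent layers, each forming its own group. This gives $M$ groups and $L_0=M+\lfloor M/3\rfloor\le L$ layers. Repeat each layer $\lfloor L/L_0\rfloor$ or $\lceil L/L_0\rceil$ times, in a fixed way, to obtain $L$ layers. For every outcome of the coins the network is regular, and its group sizes lie in the stated range.

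The partition determines all coins, and the coins are independent given the data. Hence, on average over the coins, any estimator is correct with probability at most $(1-\delta)^{\lfloor M/3\rfloor}$. The same bound then holds for some outcome of the coins. \qed

\subsection{Proof of Theorem~\ref{th:many}}

\noindent{\bf Proof of part (a).}
Regularity means that $\beta=0$, so Proposition~\ref{prop:weights} applies with $\calJ=[L]$. Let $l\in\calS_m$, and let $f\in\calH_m$ be a unit eigenvector of $T_l$ whose eigenvalue has modulus $\|T_l\|$. Put $u_a=\langle f,T_af\rangle/\sqrt{d_a}$, which vanishes for $a\notin\calS_m$. Testing \eqref{eq:Theta} on $f\otimes f$ gives
$$
\Theta(\calS_m)\ge u^T\Sigma^{-1}u\ge u_l^2/\Sigma_{ll}=\|T_l\|^2/d_l .
$$
Since $\Sigma\succeq\eps I$, \eqref{eq:Dtilde} implies $\wt\Sigma^{-1}=\Sigma^{-1}+o(1)$. Consequently,
$$
|\wt\Theta_m-\Theta(\calS_m)|\le o(1)\max_{l\in\calS_m}\|T_l\|^2/d_l\le o(1)\,\Theta(\calS_m).
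$$
The claims now follow from \eqref{eq:Wdiff} and \eqref{eq:Wsame}, because $\ell_n=o(h)$ and $\ell_nh=o\big((1+\eps/2)^{k/2}\big)$. \qed

\medskip\noindent{\bf Proof of part (b).}
Use the laws \eqref{eq:lf}, and let $\PP_c=\PP_\calG$ with $\calG$ the collection of groups of $c$. Since $\nu$ and $\mu$ are fixed, $\psi_\calS(v)=O(d^{-1/2})$, so the brackets are positive for large $d$. Also, $t_\calS^TD^{-1}t_\calS=\Theta(\calS)$ does not depend on $d$.

Let $\calG$ be any collection of disjoint sets and let $\calS\in\calG$ have $\Theta(\calS)<1$. We claim that $\PP_\calG$ and $\PP_{\calG\setminus\{\calS\}}$ are mutually contiguous. Condition on the sign vectors of all other members of $\calG$. Let $q_e$ be the conditional law of dyad $e$ under $\PP_{\calG\setminus\{\calS\}}$. The two conditional laws have the form of Lemma~\ref{lem:contig}, with
$$
q_e(v)=\frac{d\,\nu(v)}{n}\,b_e(v),\qquad \phi_e(v)=\frac{\psi_\calS(v)}{b_e(v)}\quad (v\ne0),\qquad \phi_e(0)=O(\sqrt d/n),
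$$
where $b_e(v)=1+O(d^{-1/2})$. By \eqref{eq:psi},
$$
\max_v|\phi_e(v)|=O(d^{-1/2}),\qquad n\,\EE_{q_e}\phi_e^2\le\big(1+O(d^{-1/2})\big)\,\Theta(\calS)+O(d/n).
$$
There are finitely many sets $\calS$. So, for $d_0$ and $n$ large enough, Lemma~\ref{lem:contig} applies with one $\gamma<1$, uniformly in the conditioning. Averaging its two inequalities over the conditioning and using Jensen's inequality proves the claim.

Now remove, one at a time, the groups of $c$ that are not groups of $c'$. This shows that $\PP_c$ is mutually contiguous with $\PP_{\calG_0}$, where $\calG_0$ consists of the groups common to $c$ and $c'$. The same holds for $\PP_{c'}$. \qed

\subsection{Proofs of supplementary statements}\label{sec:suppl}

\noindent{\bf Proof of Lemma~\ref{lem:conc}.}
Write $A_{ij}$ as a function of $\xi_i$, $\xi_j$ and $U_{ij}$, where the finite-valued variables $U_{ij}$, $j<i$, are independent of each other and of the types. Then $Y$ is a function of the $n$ independent blocks $(\xi_i,(U_{ij})_{j<i})$.

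Let $\Omega$ be the event that every node has at most $\Delta=\log^{C_0+3}n$ neighbors in the union of the layers in $\calJ$. Given the types, this number is a sum of independent Bernoulli variables with total mean at most $|\calJ|\log^{C_0}n$. By Chernoff's bound, $\PP(\Omega^c)\le n2^{-\Delta}$.

On $\Omega$, since $H$ is connected, each node occurs in at most $2k\Delta^{2k}=n^{o(1)}$ nonzero terms of $Y$. If two points of $\Omega$ differ only in the blocks indexed by a set $I$, then the terms whose nodes avoid $I$ agree. Hence the restriction of $Y$ to $\Omega$ is Lipschitz in the Hamming distance on blocks, with constant $n^{-1+o(1)}$.

By McShane's extension followed by truncation, there is a function $Y'$ that equals $Y$ on $\Omega$, has the same Lipschitz constant everywhere, and satisfies $|Y'|\le\sup|Y|\le n^{2k}$. Then $|\EE Y-\EE Y'|\le2n^{2k+1}2^{-\Delta}=o(1/n)$. McDiarmid's inequality gives
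$$
\PP\big(|Y'-\EE Y'|>n^{-1/3}/2\big)\le2\exp\big(-n^{1/3-o(1)}\big),
$$
which proves the lemma. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:contig}.}
Put $\chi_e=\EE_{q_e}\phi_e^2$. With independent uniform signs $\tau_i$,
$$
\EE_\QQ\Big(\frac{d\PP}{d\QQ}\Big)^2=\EE\prod_{e=\{i,j\}}(1+\chi_e\tau_i\tau_j).
$$
Expanding the product shows that this is a polynomial in the $\chi_e$ with nonnegative coefficients. We may therefore replace each $\chi_e$ by $\gamma^2/n$. By \eqref{eq:chi}, the second moment is at most $(1-\gamma^2)^{-1/2}$. The upper bound on $\PP(E)$ follows from the Cauchy--Schwarz inequality.

For the lower bound we use reverse hypercontractivity, in the following form due to Mossel, Oleszkiewicz and Sen \cite{MOS}. Let $X\sim\QQ$, where $\QQ$ is any product of finite probability spaces. Let $X'$ be obtained by keeping each coordinate of $X$ independently with probability $\varrho<1$ and resampling it otherwise. If $\QQ(E),\QQ(F)\ge x$, then
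\begin{equation}\label{eq:MOS}
\Pr(X\in F,\ X'\in E)\ge x^{2/(1-\sqrt\varrho)} .
\end{equation}
The bound does not depend on the sizes of the atoms.

Take $\varrho=\sqrt\gamma$, and let $\PP'$ be defined like $\PP$ with $\phi_e/\varrho$ in place of $\phi_e$. By the first part of the proof, its density $g=d\PP'/d\QQ$ has second moment at most $C_1=(1-\gamma)^{-1/2}$. By the Paley--Zygmund inequality, the set $F=\{g\ge1/2\}$ has $\QQ(F)\ge1/(4C_1)$. Resampling transforms $\PP'$ into $\PP$, because
$$
\varrho\,(1+\sigma_i\sigma_j\phi_e/\varrho)+(1-\varrho)=1+\sigma_i\sigma_j\phi_e .
$$
Hence, by \eqref{eq:MOS},
$$
\PP(E)=\EE\big[g(X)\,1\{X'\in E\}\big]\ge\frac12\Big(\frac{\QQ(E)}{4C_1}\Big)^{2/(1-\sqrt\varrho)},
$$
which completes the proof. \qed

\end{document}
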